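\documentclass[preprint,number]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newproof{pf}{Proof}
\newproof{kipf}{The key idea of the proof}
\newcommand{\BB}{BB^{+}}

\begin{document}

\begin{frontmatter}

\title{Relativizing the Busy Beaver function and the halting probability through an iterated time bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abrah\~ao proved that, for a self-delimiting universal language with the usual size bounds, every total computable time bound can be raised so that the resulting Turing submachine has two properties. No program on the submachine computes or compresses its Busy Beaver Plus function. Yet the value of that function at $N$ is reached by a program of size at most $2N+C$, which reads a lower approximation to the submachine's own time-bounded halting probability. His time bound reads its own code and tests its inputs against its own halting probability, so it requires a proof that it never loops. We obtain the same result, with the same decoding program and size estimate, from a time bound that just iterates one total computable function. The construction needs neither a self-reading program nor the recursion theorem, and it assumes nothing about the efficiency of the universal machine.
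\end{abstract}

\begin{keyword}
Busy Beaver function \sep Halting probability \sep Time-bounded Turing machines \sep Subrecursion
\MSC[2010] 68Q30 \sep 68Q05 \sep 03D20
\end{keyword}

\end{frontmatter}

\section{Introduction}

We begin by recalling the setting of \cite{A15,A16a,A16b}. A \textbf{Turing submachine} is a machine that halts on all inputs. The ones studied here come from a universal machine $U$ and a computable time bound, or \textbf{clock}, $c$: the submachine $U_c$ abandons any program that outlasts the time $c$ allows it. Each such submachine has a \textbf{Busy Beaver Plus} function $\BB_c$ and a \textbf{time-bounded halting probability} $\Omega_c$, modelled on Rad\'o's function \cite{Rado} and Chaitin's constant \cite{C75}.

On $U$ itself, lower approximations to Chaitin's constant can be turned into Busy Beaver values, a fact used in Chaitin's models of evolving software \cite{C12}. The main result of Abrah\~ao \cite{A16b}, which goes back to his thesis \cite{A15}, reproduces this inside a submachine. For a language as in Section~\ref{language}, every total clock $P_T$ can be raised to a total clock $c$ such that, for every $N$, a program of size at most $2N+C$ running on $U_c$ turns a lower approximation to $\Omega_c$ into an output of at least $\BB_c(N)$. At the same time, $\BB_c$ is neither computable nor compressible on $U_c$; this part also appears in \cite{A16a}.

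The difficulty is a circularity: $c$ must allow enough time for programs that themselves run $c$. In \cite{A16b}, which has the only proof we know of, an auxiliary clock $P^*_T$ recognizes such programs, evaluates a halting probability to test them, and times those that pass. A second clock $P^{**}_T$ feeds its own code to the first. An induction on program size then shows that this never loops.

We replace these three steps with an iteration. Our clock gives $a_n$ steps to every program of size $n$, where $a_{n+1}$ is a total computable function of $a_n$. It looks only at the size of its input, and its totality is immediate. A single finite maximum tells us how fast the iterated function must grow. Bounding running times by such a maximum is a classical device, found in Blum's recursive relatedness theorem and his work on measured sets \cite{Blum}, and in the combining lemma of Hartmanis and Hopcroft \cite{HH}. Iterating a bound that accounts for its own running time is also familiar, for instance from uniform diagonalization \cite{Sch}. Our contribution is to use these devices in place of the self-referential construction. No theorem from those works, or from \cite{A15,A16a,A16b}, is assumed.

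Sections~\ref{language}--\ref{decoder} set out Abrah\~ao's definitions. Theorem~\ref{clock} builds the submachine and is the new step. Theorem~\ref{reach} gives the bound $2N+C$, and Theorem~\ref{dominance} gives uncomputability and incompressibility; both are proved by shortened forms of his arguments. A remark shows that his particular clock is covered as well.

\section{Language $L$}\label{language}

Fix a universal Turing machine $U$ whose programs form a decidable prefix-free set $L$ of nonempty bit strings. Write $|w|$ for the size of $w$, $U(w)$ for its output and $T(w)$ for its running time, which is infinite if $w$ does not halt. Outputs are identified with $0,1,2,\dots$ by a computable enumeration, and $\max\emptyset=0$.

The program $P\circ x_1\circ\dots\circ x_k\in L$ runs $P$ on the inputs $x_1,\dots,x_k$. It can be assembled and taken apart effectively. Every partial computable function has a program, and supplying some of a program's inputs gives a program for the remaining ones. We abbreviate $U(P\circ x)$ to $P(x)$. Numerical inputs are written in a computable self-delimiting code of logarithmic length, and $P*N$ denotes a shortest way of joining $P$ to the input $N$.

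Of the size conditions on $L$ in \cite[Section 2]{A16b}, we need only that, for each fixed $P$,
\begin{gather}
|\rho|<|P\circ 0^{|\rho|}1\circ\rho|\le 2|\rho|+O(1)\quad\text{for bit strings }\rho,\label{size}\\
|P*N|\le|P\circ N|=O(\log N).\label{log}
\end{gather}

\section{Turing submachines}

Any program $c$ may serve as a clock. It is \textbf{total} if $c(w)$ is defined for all $w\in L$. Whenever $c(w)$ is defined, put
\[
U_c(w)=\begin{cases}U(w)+1&\text{if }T(w)\le c(w),\\ 0&\text{otherwise.}\end{cases}
\]
In the first case we say that $w$ \textbf{finishes} on $U_c$. The shift by $1$, as in \cite{A16b}, reserves the output $0$ for programs that run out of time. If $c$ is total, then $U_c$ is a Turing submachine.

\section{Function $\BB_c$ and the time-bounded halting probability}

With $w$ ranging over $L$, define
\[
\BB_c(n)=1+\max_{|w|\le n}U_c(w),\qquad
\Omega_c(n)=\sum_{|w|\le n,\ T(w)\le c(w)}2^{-|w|}.
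\]
Both can be computed from $c$ and $n$, provided $c$ is defined on all programs of size at most $n$. The number $\Omega_c(n)$ is a multiple of $2^{-n}$, is nondecreasing in $n$, and is at most $1$ because $L$ is prefix-free. For total $c$, the time-bounded halting probability is $\Omega_c=\lim_n\Omega_c(n)$.

\section{Subprograms $\pi'_\Omega\circ c\circ0^{|\rho|}1\circ\rho$}\label{decoder}

A bit string $\rho=b_0b_1\dots b_j$ also stands for the binary number $b_0.b_1\dots b_j$. The decoding program of \cite[Section 8]{A16b} is
\[
D(c,\rho)=\pi'_\Omega\circ c\circ0^{|\rho|}1\circ\rho .
\]
It returns $0$ if $\rho=0$. Otherwise it computes $\Omega_c(1),\Omega_c(2),\dots$, stops at the first $k$ with $\Omega_c(k)\ge\rho$, and returns $\BB_c(k)$. If $\rho\le\Omega_c(n)$, this search does not go beyond $n$. So, whether or not $c$ is total,
\begin{equation}\label{halts}
\text{$D(c,\rho)$ halts if $c$ is defined up to size $n$ and $\rho\le\Omega_c(n)$.}
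\end{equation}

Call a total clock $c$ \textbf{sufficient} if every program $w=D(c,\rho)$ with $\rho\le\Omega_c(|w|-1)$ finishes on $U_c$. This is the property that $P^{**}_T$ was designed to secure.

\section{Submachine $U_{c_g}$}

For a program $g$, define a sequence $a_n=a_n(g)$ and a clock $c_g$ by
\begin{equation}\label{iterate}
a_0=|g|,\qquad a_{n+1}=a_n+1+g(a_n)+T(g\circ a_n),\qquad c_g(w)=a_{|w|}.
\end{equation}
As a program, $c_g$ is $I\circ g$, where $I$ is a fixed program that carries out this iteration. If a call to $g$ diverges, the later terms are undefined. If $g$ halts on every number, then $c_g$ is total.

\begin{thm}\label{clock}
For every total clock $P_T$ one can effectively find a program $g$ such that $c_g$ is total, $c_g(w)\ge P_T(w)$ for all $w\in L$, and $c_g$ is sufficient.
\end{thm}

\begin{kipf}
Since $a_n$ includes the size of $g$ and the time spent running $g$, we can list all the ways in which a term can be at most $m$. One function of $m$ therefore bounds the decoding time for all $g$ at once, and $g$ can be chosen afterwards.
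\end{kipf}

\begin{pf}
Let $S_m$ be the set of pairs $(g,n)$ for which $a_n(g)$ is defined and at most $m$. This set is finite and can be listed from $m$. Indeed, for each $g$ with $|g|\le m$, generate the strictly increasing sequence \eqref{iterate} until a term exceeds $m$ or a call to $g$ takes more than $m$ steps. In either event, no later term is at most $m$.

Let $h(m)$ be the largest of the following finitely many numbers:
\begin{enumerate}[(i)]
\item $P_T(w)$, for $|w|\le m$;
\item $T(D(c_g,\rho))$, for $(g,n)\in S_m$, $|\rho|\le n$ and $\rho\le\Omega_{c_g}(n)$.
\end{enumerate}
In (ii) the clock $c_g$ is defined up to size $n$. So the conditions on $\rho$ can be checked, and the programs being timed halt by \eqref{halts}. Thus $h$ is total and computable, uniformly in $P_T$.

Now let $g$ be a program for $h$, or for any total computable function at least as large. Then $c_g$ is total. Given $w\in L$, put $n=|w|-1$ and $m=a_n(g)$. By \eqref{iterate},
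\[
(g,n)\in S_m,\qquad m\ge|g|+n\ge|w|,\qquad c_g(w)=a_{n+1}>g(m)\ge h(m).
\]
Hence $c_g(w)\ge P_T(w)$ by (i). If $w=D(c_g,\rho)$ with $\rho\le\Omega_{c_g}(n)$, then $|\rho|\le n$ by \eqref{size}, and so $c_g(w)\ge T(w)$ by (ii). \qed
\end{pf}

\begin{thm}\label{reach}
Let $c$ be a sufficient total clock, such as the one in Theorem~\ref{clock}. There is a constant $C$ such that, for every $N$, some program $w=\pi'_\Omega\circ c\circ0^{|\rho|}1\circ\rho$ with $\rho\le\Omega_c$ satisfies
\[
U_c(w)\ge\BB_c(N)\qquad\text{and}\qquad N<|w|\le2N+C.
\]
\end{thm}

\begin{pf}
Let $\rho$ be $\Omega_c(N)$ written with exactly $N+1$ bits, and let $w=D(c,\rho)$. The size bounds follow from \eqref{size}. They give $\rho=\Omega_c(N)\le\Omega_c(|w|-1)$, so $w$ finishes and $U_c(w)=U(w)+1$.

If $\rho=0$, no program of size at most $N$ finishes, and $U_c(w)=1=\BB_c(N)$. Otherwise the search stops at some $k\le N$ with $\Omega_c(k)=\Omega_c(N)$. Then no program with size in $(k,N]$ finishes, so $U(w)=\BB_c(k)=\BB_c(N)$. \qed
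\end{pf}

\paragraph{Remark on the original clock}
Theorems 10.1 and 10.2 of \cite{A16b} are worded for the particular witness $s=P^{**}_T\circ P_T$. Our construction does not use $s$, but those statements can be recovered too. On an input $w=D(s,\rho)$, the clock $s$ tests whether $\rho\le\Omega_s(|w|-1)$ and, if so, returns $\max\{T(w),P_T(w)\}$. In all other cases it returns $P_T(w)$. On a shortest input where $s$ diverged, the test would terminate, and a positive answer would make $T(w)$ finite by \eqref{halts}. So there is no such input; this is Abrah\~ao's induction in brief. The total clock $s$ is sufficient by its definition, and Theorem~\ref{reach} applies to it.

\section{Sub-uncomputability}

The remaining part holds for every total clock. The argument is that of \cite{A16a,A16b}, where it is traced to Chaitin's incompleteness theorem \cite{C71}.

\begin{thm}\label{dominance}
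Let $c$ be a total clock. Then $\BB_c$ is computable, and $U_c(w)<\BB_c(N)$ whenever $|w|\le N$. For every program $P$ and all sufficiently large $N$,
\[
U_c(P\circ N)<\BB_c(N)\qquad\text{and}\qquad U_c(P*N)<\BB_c(N).
\]
In particular, no program running on $U_c$ computes $\BB_c$.
\end{thm}

\begin{pf}
The first two assertions follow from the definition of $\BB_c$. By \eqref{log}, both $P\circ N$ and $P*N$ have size at most $N$ once $N$ is large, so the second assertion applies to them. \qed
\end{pf}

\section{Conclusions}

For a language as in Section~\ref{language} and any total clock $P_T$, the three theorems give an extension $U_{c_g}$ of $U_{P_T}$ with all the required properties. Its Busy Beaver Plus function is uncomputable and incompressible from within. The value at $N$ is nevertheless reached from a lower approximation to $\Omega_{c_g}$, by a program of size between $N+1$ and $2N+C$.

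The proof also shows that a submachine need not recognize the programs that decode its halting probability. Every total program $g$ whose values are at least those of $h$ yields, through \eqref{iterate}, a clock that leaves them enough time.

\end{document}
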